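# The Price of Augmenting a No-regret Algorithm for Payoff-only Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A full-information learner with $k$ actions and regret $p\sqrt T$ can be made to run on its own payoffs alone by adding uniform exploration. We determine, up to logarithmic factors, the best expected regret of any conversion that uses the learner as a black box. We assume that $p^2/\ln k$ is large and that $(kp)^2\le T^{1-\alpha}$ for a fixed $\alpha>0$. If the conversion may simulate at most $T^{cp^2/\ln k}$ steps of the learner, for a constant $c=c(\alpha)$, then uniform exploration is optimal. The regret is $(kp)^{2/3}T^{2/3}$ against rules that respond to a public signal, and $(kp)^{1/2}T^{3/4}$ against action sequences. With unlimited simulation the optimal rates fall to $p\sqrt{kT}$ and $(kp^2)^{1/3}T^{2/3}$. We also give a separation with no black-box restriction, assuming one-way functions and using random or scheduled signals. For one class of rules, polynomial-time learners attain regret $\tilde O(\sqrt T)$ with full information but only $\Theta(T^{2/3})$ from payoffs, although unrestricted learners attain $O(T^{(1+\alpha)/2})$ from payoffs.

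## Introduction

An agent that learns among other agents often cannot see what they do. Many learning algorithms are nevertheless designed for *full information*, where each round reveals what every action would have paid. Banerjee and Peng (2005) observed that the exploration module of Exp3 can be attached to any such algorithm whose regret is of order $p\sqrt T$. They called the result NoRA. They used it to meet two of the criteria of Powers and Shoham (2005), in polynomial time and from payoffs alone.

The generality has a cost. NoRA's regret is of order $T^{3/4}$, whereas algorithms that exploit the internals of Hedge keep the order $\sqrt T$ (Auer *et al.* 2002). Could a better module remove this cost for all learners at once? If so, efficient learning from payoffs would need no algorithms of its own.

We show that no such module exists, and we find the price. We allow the module to copy and rewind the learner, to replay data, and to feed it invented rewards. The answer depends on how much simulation is allowed and on what the learner competes with:

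**Rules:** maps from a public signal to an action.

**Plans:** maps from the round number to an action.

Table 1 gives the answer for $(kp)^2\le T^{1-\alpha}$. A *limited* budget is any number of simulated steps between $T^2$ and $T^{cp^2/\ln k}$, where $c>0$ depends only on $\alpha$. The upper end exceeds every polynomial when $p^2/\ln k\to\infty$.

Table 1: Optimal regret of a black-box augmentation, up to logarithmic factors. Brackets give the number of rounds at which the average regret reaches $\epsilon$.

| | Limited budget | Unlimited budget |
|---|---|---|
| Rules | $(kp)^{2/3}T^{2/3}$ $\;[k^2p^2/\epsilon^3]$ | $p\sqrt{kT}$ $\;[kp^2/\epsilon^2]$ |
| Plans | $(kp)^{1/2}T^{3/4}$ $\;[k^2p^2/\epsilon^4]$ | $(kp^2)^{1/3}T^{2/3}$ $\;[kp^2/\epsilon^3]$ |

In both rows, limiting the computation multiplies the learning time by $k/\epsilon$. Our main contribution is the pair of lower bounds in the left column. For plans, NoRA itself is optimal up to a constant. For rules, the lower bound holds in a known game against independent stationary opponents.

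For rules and fixed $k$ we also locate the threshold. A budget of $T^{O(p^2)}$ buys the square-root rate by exhaustive search. A budget of $T^{cp^2}$, for small $c$, improves on uniform exploration by at most a constant factor.

These lower bounds leave open what a module could do by reading the learner's code. Our last theorem removes the black-box restriction. If one-way functions exist, there is a two-action problem whose polynomial-time regret exponent is $1/2$ with full information and $2/3$ with payoffs alone. Without the time limit, the second exponent can be made as close to $1/2$ as we wish. That theorem uses random or scheduled signals, and does not cover adversarial ones.

## Multiagent Reinforcement Learning

A learner with actions $A=\{0,\dots,k-1\}$ plays a repeated game with payoffs $R(a,b)\in[0,1]$, where $b$ is the opponents' joint action. Round $t$ begins with a public signal $s_t\in\mathbb N$. The signals are fixed in advance or drawn independently of the play.

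The learner then chooses $a_t$ while the opponents choose $b_t$. The opponents may use the whole past. The *reward vector* is $\mathbf x^t=R(\cdot,b_t)$. A full-information learner observes $\mathbf x^t$, and a *payoff-only* learner observes just $x^t_{a_t}$. We write $\boldsymbol\delta_a$ for the unit vector of action $a$.

**Definition 1** *A rule $f$ plays $f_t=f(s_t)\in A$ in round $t$. A plan $f$ plays $f_t=f(t)\in A$; when we discuss plans there are no signals. The regret of a learner against a class $F$ of rules or plans is*
$$\sup_{f\in F}\;E\sum_{t=1}^T\big(x^t_{f_t}-x^t_{a_t}\big).$$

**Definition 2** *A base learner is a deterministic map from $(s_1,\mathbf x^1,\dots,s_{t-1},\mathbf x^{t-1},s_t)$ to a mixed action $\boldsymbol\pi^t$. It is a $p$-learner for $F$ if, for all $\tau$, all signals, all reward vectors in $[0,1]^k$ and all $f\in F$,*
$$\sum_{t=1}^{\tau}\big(x^t_{f_t}-\boldsymbol\pi^t\cdot\mathbf x^t\big)\le p\sqrt\tau.\tag{1}$$

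For example, Hedge with a decreasing learning rate is a $2\sqrt{\ln|F|}$-learner for a finite class $F$ (Cesa-Bianchi & Lugosi 2006).

**Definition 3** *An augmentation with budget $Q$ is a randomized payoff-only learner that knows $k,p,T$, is not told $F$, and may call a base learner at any time. A call submits any sequence $(s_1,\mathbf x^1,\dots,s_\tau,\mathbf x^\tau)$ with reward vectors in $[0,1]^k$. It returns $\boldsymbol\pi^1,\dots,\boldsymbol\pi^\tau$ and costs $\tau$. The total cost must be at most $Q$, whatever the answers are. All other computation is free.*

Let $V_{\rm rule}(Q)$ be the infimum, over augmentations with budget $Q$, of the worst-case regret. The worst case is over classes $F$ of rules, $p$-learners for $F$, games, signals and opponents. Define $V_{\rm plan}(Q)$ likewise. In Theorems 1–5 we put $\kappa=\max\{2,\ln k\}$ and assume
$$k\ge2,\qquad p\ge2\sqrt\kappa,\qquad T\ge\max\{T_0,(kp)^2\},\tag{2}$$
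where $T_0\ge10^6$ is a sufficiently large absolute constant.

## Related Work

Conversions by uniform exploration are old. Besides NoRA, they include the epoch-greedy method (Langford & Zhang 2007), and they remain in use (Buzaglo & Hazan 2026). The square-root rate for rules comes from the expert construction of Ben-David, Pál, and Shalev-Shwartz (2009), which Daniely and Helbertal (2013) applied to bandit feedback. Theorems 1, 2(a) and 5(a) adapt known arguments. We include them to complete the table.

Other kinds of oracle do permit efficient square-root regret. Offline optimization over $F$ suffices for i.i.d. data (Agarwal *et al.* 2014). For i.i.d. signals and adversarial rewards, a series of papers reached $T^{2/3}$ with that oracle (Rakhlin & Sridharan 2016; Syrgkanis *et al.* 2016; Banihashem *et al.* 2023). Banihashem and Hajiaghayi (2026) then obtained a near-optimal rate. Online regression suffices when the mean rewards lie in a known class (Foster & Rakhlin 2020). Theorem 3 shows that a no-regret guarantee alone does not suffice, even for i.i.d. data. There is no conflict, because a no-regret learner need not output members of $F$.

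Among negative results, Hazan and Koren (2016) show that offline optimization does not yield efficient online learning. Golowich, Moitra, and Rohatgi (2024) cryptographically separate exploration in block MDPs from regression. Brukhim *et al.* (2025) prove hardness of finding the best action in a structured bandit. Dekel *et al.* (2014) separate $\sqrt T$ from $T^{2/3}$ statistically, using switching costs. Our separations are computational and already hold with two actions and no state. We know of no earlier lower bound of this kind for augmentations with unrestricted replay.

Our proofs borrow several ideas. The hard game has an uninformative safe action, as in apple tasting (Helmbold, Littlestone, & Long 2000). Lemma 1 combines the conditioning argument of Marton (1986) with a distribution-dependent Pinsker inequality of the type due to Ordentlich and Weinberger (2005). Using pseudorandomness to make a small class look large goes back to Decatur, Goldreich, and Ron (1999).

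## Augmenting a No-regret Algorithm

We begin with the upper bounds.

**Theorem 1** *Under (2), $V_{\rm plan}(T^2)\le2(kp)^{1/2}T^{3/4}$ and $V_{\rm rule}(T^2)\le2(kp)^{2/3}T^{2/3}$.*

**Proof:** For plans we use NoRA. Draw $a_t$ from $\hat{\boldsymbol\pi}^t=(1-\gamma)\boldsymbol\pi^t+(\gamma/k)\mathbf 1$. Feed the base learner the vector $(\gamma/k)(x^t_{a_t}/\hat\pi^t_{a_t})\boldsymbol\delta_{a_t}$. This vector lies in $[0,1]^k$ and has conditional mean $(\gamma/k)\mathbf x^t$. Taking expectations in (1) bounds the regret by $kp\sqrt T/\gamma+\gamma T$. Choose $\gamma=(kp)^{1/2}T^{-1/4}$.

For rules, let $\boldsymbol\pi^t$ be the base learner's answer to $s_t$ after the rounds retained so far. With probability $\gamma$, play uniformly and retain $(s_t,x^t_{a_t}\boldsymbol\delta_{a_t})$. Otherwise play $\boldsymbol\pi^t$ and discard the round. Applying (1) to the retained rounds, and then Jensen's inequality, gives
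$$\frac\gamma k\,E\sum_t(x^t_{f_t}-\boldsymbol\pi^t\cdot\mathbf x^t)\le p\sqrt{\gamma T}.$$
The regret is at most $kp\sqrt{T/\gamma}+\gamma T$. Choose $\gamma=(kp)^{2/3}T^{-1/3}$.

In both cases $\gamma\le1$, and there are $T$ calls, each of length at most $T$. ∎

For larger budgets we use two known facts.

- Exp4 with $N$ experts has expected regret at most $3\sqrt{kT\ln N}$ against each fixed expert (Auer *et al.* 2002; Bubeck & Cesa-Bianchi 2012).
- Sudakov's minoration holds for random signs (Talagrand 2014). There is an absolute $L\ge1$ with the following property. If $N$ vectors $\mathbf v_j$ have entries in $[-1,1]$ and pairwise Euclidean distances at least $d$, then independent uniform signs $\boldsymbol\sigma$ satisfy $E\max_j\boldsymbol\sigma\cdot\mathbf v_j\ge L^{-1}\min\{d\sqrt{\ln N},d^2\}$.

**Theorem 2** *Under (2):*

*(a) $V_{\rm rule}(Q)\le6p\sqrt{kT\ln(kT+1)}$ for $Q\ge T^2(kT+1)^{4p^2}$.*

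*(b) $V_{\rm plan}(\infty)=O((kp^2)^{1/3}T^{2/3})$.*

**Proof:** (a) Create one expert for each set $Z$ of at most $4p^2$ pairs $(t,a)$ with distinct rounds. There are at most $(kT+1)^{4p^2}$ experts. Each keeps a private history, initially empty. If $(t,a)\in Z$, it advises $a$ in round $t$ and appends $(s_t,\boldsymbol\delta_a)$ to its history. Otherwise it advises the base learner's most likely action, given that history and $s_t$.

Fix $f$ and the signals. Build $Z$ round by round, inserting $(t,f_t)$ whenever the most likely action differs from $f_t$. Each insertion adds at least $1/2$ to the regret on the private history. By (1) there are at most $4p^2$ insertions. Thus one expert agrees with $f$ throughout, and Exp4 gives the bound.

(b) By trying all binary reward sequences of length $T$, compute the set $F^*$ of plans that satisfy (1) at $\tau=T$ on all of them. It contains $F$, restricted to $T$ rounds. On independent fair bits the base learner earns $T/2$ in expectation, so
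$$E\max_{f\in F^*}\sum_t\sigma_{t,f(t)}\le2p\sqrt T.$$

Put $h=2L(kp^2)^{1/3}T^{2/3}$, which exceeds $Lp\sqrt T$. Choose a maximal subset of $F^*$ whose members pairwise differ in at least $h$ rounds, and let $N$ be its size. Apply Sudakov's minoration to the indicator vectors of these plans, with $d^2=2h$. It gives $\ln N\le2L^2p^2T/h$.

Every plan in $F^*$ differs from some member of the subset in fewer than $h$ rounds. Exp4 on the subset therefore has regret at most $h+3LT\sqrt{2kp^2/h}$, which has the stated order. ∎

## Stationary Opponents

We now show that the exhaustive search in Theorem 2(a) cannot be avoided.

**Theorem 3** *Assume (2) and let $\gamma=(k^2p^2/(\kappa T))^{1/3}$. If*
$$Q\le\tfrac14(100/\gamma)^{p^2/(2048\kappa)},$$
*then $V_{\rm rule}(Q)\ge\gamma T/4000$. This holds in a known game, with i.i.d. signals from a known distribution, against independent opponents whose mixed actions depend only on the current signal.*

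**The game.** There are $k-1$ opponents, and opponent $a$ chooses a bit $b(a)$. The *safe* action pays $R(0,b)=1/2$. Each *risky* action $a\ge1$ pays $R(a,b)=b(a)$.

Given a rule or plan $f$, the *$f$-opponents* choose their bits independently. Bit $a$ has mean $3/4$ if $f_t=a$, and mean $1/4$ otherwise. Let $\Lambda$ count the *mistakes*, which are the rounds with $a_t\ne f_t$. Then
$$\text{regret against } f\ \ge\ E[\Lambda]/4.\tag{3}$$

**The idea.** We draw a random $f$ that is rarely risky. The base learner imitates a *decoy*, which knows nothing about $f$, for as long as its regret guarantee allows. Each risky play moves the posterior of $f$ only slightly. The decoy competes with all mixed strategies near any posterior that few risky plays can produce. The following lemma shows that, on almost any call, one of those mixed strategies does as well as $f$. The calls then reveal nothing.

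**Lemma 1** *Let $\epsilon\le1/100$ and $D>0$. For $i$ in a finite set, let $f(i)\in A$ be independent, with fully supported laws $\boldsymbol\nu^i$ satisfying $\nu^i_0\ge1-3\epsilon$. Fix any vectors $\mathbf y^i\in\mathbb R^k$. With probability at least $1-\epsilon^{D/8}$ there are distributions $\boldsymbol\mu^i$ such that*
$$\sum_i\|\boldsymbol\mu^i-\boldsymbol\nu^i\|_1^2\le D\qquad\text{and}\qquad\sum_iy^i_{f(i)}\le\sum_i\boldsymbol\mu^i\cdot\mathbf y^i.$$

**Proof:** We first show that, for each such $\boldsymbol\nu$ and every distribution $\boldsymbol\mu$,
$$\mathrm{KL}(\boldsymbol\mu\|\boldsymbol\nu)\ge\tfrac18\ln(1/\epsilon)\,\|\boldsymbol\mu-\boldsymbol\nu\|_1^2.\tag{4}$$

Of the set $\{a:\mu_a>\nu_a\}$ and its complement, take the one that omits action $0$. Let $u$ and $v$ be its masses under $\boldsymbol\mu$ and $\boldsymbol\nu$. Then $|u-v|=\|\boldsymbol\mu-\boldsymbol\nu\|_1/2$ and $v\le3\epsilon$.

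The binary divergence from $v$ has second derivative $1/(w(1-w))\ge1/w$ at $w$. Also $v+z(u-v)\le3\epsilon+z$ for $z\in[0,1]$. Data processing and Taylor's formula give
$$\mathrm{KL}(\boldsymbol\mu\|\boldsymbol\nu)\ge(u-v)^2\int_0^1\frac{1-z}{3\epsilon+z}\,dz\ge(u-v)^2\Big(\ln\frac1{3\epsilon}-1\Big).$$
The last factor is at least $\frac12\ln(1/\epsilon)$, which proves (4).

Let $M$ be the maximum of $\sum_i\boldsymbol\mu^i\cdot\mathbf y^i$ subject to the distance constraint. Let $\mathcal E$ be the event $\sum_iy^i_{f(i)}>M$, and suppose $P(\mathcal E)>0$. Take $\boldsymbol\mu^i$ to be the law of $f(i)$ given $\mathcal E$. Then $\sum_i\boldsymbol\mu^i\cdot\mathbf y^i>M$, so these laws violate the constraint. Since $P$ is a product measure,
$$\ln\frac1{P(\mathcal E)}=\mathrm{KL}\big(P(\cdot\mid\mathcal E)\,\|\,P\big)\ge\sum_i\mathrm{KL}(\boldsymbol\mu^i\|\boldsymbol\nu^i)>\frac D8\ln\frac1\epsilon.\qquad∎$$

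The bound does not depend on the size of the $\mathbf y^i$. This is why replaying data does not help.

We state the next step for both rules and plans. Fix $\epsilon\le1/100$ with $\epsilon T\ge100$, and put $m=\lfloor\epsilon T/4\rfloor$. Fix a finite set of *sites*, which are signals for rules and round numbers for plans. Draw $f(i)$ independently at each site from
$$\bar{\boldsymbol\mu}=\Big(1-\epsilon,\frac\epsilon{k-1},\dots,\frac\epsilon{k-1}\Big),$$
and let $f$ be safe elsewhere.

Call a family $(\boldsymbol\nu^i)$ *reachable* if it differs from $\bar{\boldsymbol\mu}$ at no more than $m$ sites, and by at most $8\epsilon/k$ in $\ell_1$ norm at each. Call $(\boldsymbol\mu^i)$ *$D$-close* if $\sum_i\|\boldsymbol\mu^i-\boldsymbol\nu^i\|_1^2\le D$ for some reachable family. We regard such a family as a mixed strategy that plays $\boldsymbol\mu^i$ at site $i$ and is safe elsewhere.

**Lemma 2** *Suppose that:*

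*(i) The signals are independent of $f$. With probability at least $0.99$, at least $T/2$ rounds fall on sites and no site occurs twice.*

*(ii) Some base learner, the decoy, does not depend on $f$ and has regret at most $\frac p2\sqrt\tau$ against every $D$-close family, on every sequence of every length $\tau$.*

*Then for every augmentation with budget $Q\le\frac14\epsilon^{-D/8}$ there are an $f$ and a $p$-learner for $\{f\}$ with which its regret against the $f$-opponents is at least $\epsilon T/40$.*

**Proof:** Call a sequence of length $\tau$ *revealing* if the decoy's regret against $f$ on it exceeds $\frac p2\sqrt\tau$. The base learner $\mathcal B_f$ follows the decoy through the end of the first revealing prefix, and follows $f$ afterwards. One round adds at most $1$ to the regret, and the regret is constant after the switch. It is therefore always at most $\frac p2\sqrt\tau+1\le p\sqrt\tau$. So $\mathcal B_f$ is a $p$-learner for $\{f\}$.

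Condition on a signal sequence with the property in (i). Consider an *ideal run*, in which the decoy answers all calls. Stop it after the $m$th risky play or after round $T$, whichever comes first. Couple it with the real run by using the same $f$, opponents' bits and internal coins. Until it stops, the two runs agree unless some call has a revealing prefix.

*The posterior.* In the ideal run, neither calls nor safe plays give information about $f$. A play of risky action $a$ at site $i$ multiplies the odds of $f(i)=a$ by some $w\in\{3,1/3\}$. Each site is played at most once. Given the augmentation's view, the values $f(i)$ are therefore independent, with laws $\boldsymbol\nu^i$ equal to $\bar{\boldsymbol\mu}$ except at the at most $m$ sites of risky plays. At those sites, with $\theta=\epsilon/(k-1)$,
$$\|\boldsymbol\nu^i-\bar{\boldsymbol\mu}\|_1=\frac{2\theta(1-\theta)|w-1|}{1+(w-1)\theta}\le4\theta\le\frac{8\epsilon}k,\qquad\nu^i_0\ge\frac{1-\epsilon}{1+2\epsilon}\ge1-3\epsilon.$$
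So the posterior is always reachable, and Lemma 1 applies to it.

*The calls.* Condition on the view at the moment of a call, and fix a prefix of the submitted sequence. Let $\mathbf y^i$ be the sum of its reward vectors at site $i$. By Lemma 1, except with probability $\epsilon^{D/8}$, some $D$-close family earns at least as much as $f$ on this prefix. By (ii) the prefix is then not revealing. There are at most $Q$ prefixes in all, so the probability that any is revealing is at most $1/4$.

*The mistakes.* Let $H$ count the risky plays of the ideal run that agree with $f$. Each risky play is made at a fresh site or off the sites, so $E[H]\le\epsilon m$.

Let $N$ count the rounds $t\le T$ in which $f$ is risky. It is binomial with mean at least $\epsilon T/2\ge50$. Chebyshev's inequality gives $P(N<m)\le0.08$.

The ideal run makes at least $m-H$ mistakes if it reaches $m$ risky plays, and at least $N-H$ otherwise. Hence, in the real run, the conditional mean of $\Lambda$ is at least $(1-0.25-0.08)m-\epsilon m\ge0.66m$.

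Now remove the conditioning and use $m\ge0.24\,\epsilon T$. This gives $E[\Lambda]\ge\epsilon T/10$. Some $f$ attains this average, and (3) finishes the proof. ∎

**Proof of Theorem 3:** Put $\epsilon=\gamma/100$ and $D=p^2/(256\kappa)$. By (2), $\epsilon\le1/100$ and $\epsilon T\ge100$. Let the signals be i.i.d. uniform on $100T^2$ sites. A union bound gives (i).

For (ii) we use the standard bound for following the regularized leader (Orabona 2019). Suppose $\Psi\ge0$ is 1-strongly convex for a norm with dual norm $\|\cdot\|_*$. Suppose round $t$ uses the regularizer $\Psi/\eta_t$, with $\eta_t$ nonincreasing. Then on linear rewards $\mathbf g_t$, the regret against $\boldsymbol\mu$ is at most
$$\frac{\Psi(\boldsymbol\mu)}{\eta_\tau}+\frac12\sum_{t\le\tau}\eta_t\|\mathbf g_t\|_*^2.$$

The decoy runs this method over families $(\boldsymbol\mu^i)$ of distributions, and is safe off the sites. It uses $\eta_t=\eta/\sqrt t$ and
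$$\Psi(\boldsymbol\mu)=\frac{\kappa-1}2\sum_i\|\boldsymbol\mu^i-\bar{\boldsymbol\mu}\|_{\kappa'}^2,\qquad\kappa'=\frac\kappa{\kappa-1}\in(1,2].$$
The function $\frac12\|\cdot\|_{\kappa'}^2$ is $(\kappa'-1)$-strongly convex for $\|\cdot\|_{\kappa'}$. So $\Psi$ is 1-strongly convex for the norm $(\sum_i\|\boldsymbol\mu^i\|_{\kappa'}^2)^{1/2}$. A round involves at most one site, so its reward has dual norm at most $k^{1/\kappa}\le e$.

A reachable family satisfies
$$\sum_i\|\boldsymbol\nu^i-\bar{\boldsymbol\mu}\|_1^2\le\frac{64m\epsilon^2}{k^2}\le\frac{16\epsilon^3T}{k^2}\le D.$$
By the triangle inequality, a $D$-close family has $\sum_i\|\boldsymbol\mu^i-\bar{\boldsymbol\mu}\|_1^2\le4D$. Hence $\Psi(\boldsymbol\mu)\le2\kappa D$. With $\eta=\sqrt{2\kappa D}/e$, the decoy's regret is at most
$$\Big(\frac{2\kappa D}\eta+e^2\eta\Big)\sqrt\tau=2e\sqrt{2\kappa D\tau}\le\frac p2\sqrt\tau.$$
Lemma 2 now applies. ∎

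The hard learners can be made no-regret in the ordinary sense as well. Run Hedge over $\mathcal B_f$ and the $k$ constant actions. The result is a $3p$-learner for $f$ and all constant actions. A call to it can be answered by one call to $\mathcal B_f$ of the same cost. So the same lower bound holds for these $3p$-learners. This remark also applies to the next theorem.

## Arbitrary Opponents

A learner that competes with plans must be kept in step with the clock, so an augmentation cannot discard uninformative rounds. We show that this accounts for NoRA's slower rate.

**Theorem 4** *Assume (2) and let $\gamma=(kp)^{1/2}T^{-1/4}$. If $Q\le\frac14(100/\gamma)^{p^2/72}$, then*
$$V_{\rm plan}(Q)\ge(kp)^{1/2}T^{3/4}/4000.$$
*This holds in a known game, against opponents whose mixed actions depend only on the round number.*

**Proof:** Put $\epsilon=\gamma/100$ and $D=p^2/9$. Again (2) gives $\epsilon\le1/100$ and $\epsilon T\ge100$. The sites are the rounds $t$ with $T/2<t\le T$, so condition (i) of Lemma 2 holds.

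The decoy plays $\bar{\boldsymbol\mu}$ at sites and is safe elsewhere. Against a $D$-close family its regret is zero for $\tau\le T/2$. Each site occurs at most once in any sequence. So for $\tau>T/2$, Cauchy–Schwarz bounds the regret by
$$\sum_i\|\boldsymbol\mu^i-\bar{\boldsymbol\mu}\|_1\le\sqrt{TD}+\frac{8m\epsilon}k\le\Big(\frac13+\frac2{10^4}\Big)p\sqrt T\le\frac p2\sqrt\tau.$$
This is (ii), and Lemma 2 applies. ∎

If $(kp)^2\le T^{1-\alpha}$, the budgets allowed in Theorems 3 and 4 are both at least $\frac14T^{\alpha p^2/(6144\kappa)}$. Together with Theorem 1, this proves the left column of Table 1.

## Learners That Know the Class

We now let the payoff-only learner know $F$ and use any method. One construction gives both the remaining lower bound for plans and the cryptographic separation.

Arrange signals in a grid $\{1,\dots,J\}\times\{1,\dots,r\}$. An *option* is a pair consisting of a column and a risky action, so there are $K=r(k-1)$ options. Let $z$ assign an option $z_j$ to each row $j$. If $z_j=(i,a)$, the rule $f_z$ plays $a$ on signal $(j,i)$. It is safe on all other signals, including any outside the grid.

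**Lemma 3** *Let $K\ge9$ and $\eta=\sqrt{(\ln K)/K}$.*

*(a) There is a full-information learner, using time polynomial in $J$ and $K$ per round, whose regret against each $f_z$ on each sequence is at most $(J\ln K)/\eta+\eta N_z$. Here $N_z$ counts the rounds in which $f_z$ is risky. This learner is safe outside the grid.*

*(b) Let $z$ be uniform and independent of the signals. Suppose each grid signal occurs at least $K/2$ times with probability at least $3/4$. Then every payoff-only learner has $E[\Lambda]\ge JK/12$ against the $f_z$-opponents.*

**Proof:** (a) In each row run the Prod algorithm (Cesa-Bianchi, Mansour, & Stoltz 2007). An option $o=(i,a)$ advises $a$ in column $i$ and the safe action in other columns. Let $u^t_o\in[-1,1]$ be the reward of its advice minus $x^t_0$. Start with unit weights. Follow an option drawn in proportion to the weights, and then multiply each weight by $1+\eta u^t_o$.

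Let $U$ be the learner's total expected excess over the safe action in this row. The logarithm of the total weight is at most $\ln K+\eta U$. Since $\eta\le1/2$, it is also at least $\sum_t(\eta u^t_o-\eta^2(u^t_o)^2)$ for each $o$. Compare the two bounds and sum over the rows.

(b) Fix a row $j$. Consider the run in which the opponents behave as if $f_z$ were safe throughout row $j$. This run is independent of $z_j$. It can be coupled to agree with the real run until the learner first plays option $z_j$ in row $j$.

List its first $\lfloor K/2\rfloor$ risky plays in row $j$, or all of them if there are fewer. With probability at least $1/2$, the list misses $z_j$. So with probability at least $1/4$, the list misses $z_j$ and the signal of $z_j$ also occurs at least $K/2$ times.

On this event, the real run either makes $\lfloor K/2\rfloor$ wrong risky plays in row $j$ or never plays option $z_j$ there. Either way it makes at least $K/3$ mistakes in row $j$. Sum over $j$. ∎

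**Theorem 5** *Under (2), and even if the augmentation is told $F$:*

*(a) $V_{\rm rule}(\infty)=\Omega\big(p\sqrt{kT/\ln k}\big)$.*

*(b) $V_{\rm plan}(\infty)=\Omega\big((kp^2/\ln T)^{1/3}T^{2/3}\big)$.*

**Proof:** (a) Let $F$ consist of all rules on $M=\lfloor p^2/(4\ln k)\rfloor\ge1$ signals. Hedge is a $p$-learner for $F$. Show each signal for $T'=\lfloor T/M\rfloor\ge k$ rounds. Auer *et al.* (2002) give a reward distribution that forces expected regret $\frac1{20}\sqrt{kT'}$ over such a stretch. Use an independent copy for each signal and add the bounds.

(b) Choose
$$r=\Big\lceil\Big(\frac{2T\ln T}{(k-1)p^2}\Big)^{1/3}\Big\rceil,\qquad J=\Big\lfloor\frac T{2rK}\Big\rfloor.$$
By (2), the cube root is at least $1$, we have $K^3\ge8\ln T$, and $rK\le4(2T\ln T)^{2/3}T^{1/6}$. For large $T_0$ it follows that $9\le K\le T$ and $J\ge1$.

Fix a schedule that assigns each grid signal to exactly $K$ of the last $JrK\le T/2$ rounds. This turns the rules $f_z$ into plans, each with $N_z\le JK$. The learner of Lemma 3(a) has zero regret through round $T/2$. At any later time its regret is at most
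$$2J\sqrt{K\ln K}\le T\sqrt{\frac{\ln T}{r^3(k-1)}}\le p\sqrt{T/2}.$$
So it is a $p$-learner for these plans. By Lemma 3(b) and (3), every payoff-only learner has regret at least $JK/48\ge T/(192r)$ for some $z$. This has the stated order. ∎

Theorems 2 and 5 prove the right column of Table 1. We turn to the separation with no black box.

**Theorem 6** *Assume that one-way functions exist, and fix $\alpha\in(0,1/3)$. For each $\lambda$ there are a horizon $T$, polynomial in $\lambda$ and at least $\lambda^{1/\alpha}$, and a class $F_\lambda$ of two-action rules on $T^{2/3}$ signals. The class consists of the two constant rules and at most $2^\lambda$ rules computable in polynomial time from $\lambda$-bit names. Let the signals be either i.i.d. uniform or shown in a fixed cyclic order. Then, for all large $\lambda$:*

*(a) A polynomial-time full-information learner has regret $O(\sqrt{T\ln T})$ against arbitrary opponents.*

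*(b) A payoff-only learner with no time limit has regret $O(T^{(1+\alpha)/2})$ against arbitrary opponents.*

*(c) A polynomial-time payoff-only learner has regret $O(T^{2/3})$ against arbitrary opponents.*

*Moreover, every probabilistic polynomial-time payoff-only learner, for all large $\lambda$, has regret at least $T^{2/3}/50$ in a known $2\times2$ game, against some opponent whose mixed action depends only on the signal.*

**Proof:** Let $r$ be the least power of two with $r\ge\lambda^{1/(3\alpha)}$. Put $k=2$, $J=K=r$ and $T=r^3$. One-way functions yield a pseudorandom generator $G$ from $\lambda$ bits to $r\log_2r$ bits (Håstad *et al.* 1999). This means that no probabilistic polynomial-time test distinguishes its output from uniform with non-negligible advantage. Read the output as an assignment of options to rows. Let $F_\lambda$ consist of the constant rules and all $f_{G(\sigma)}$ with $\sigma\in\{0,1\}^\lambda$.

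(a) Under both signal processes, $E[N_z]=r^2$ for every $z$. The learner of Lemma 3(a) thus has regret at most $2r^{3/2}\sqrt{\ln r}$ against every $f_z$, pseudorandom or not. Combine it with the two constant rules using Hedge, which adds $O(\sqrt T)$.

(b) Exp4 over $F_\lambda$ has regret $O(\sqrt{\lambda T})$, and $\lambda\le T^\alpha$.

(c) Run Exp4 over the two constant rules. Each $f_z$ earns at most $r^2=T^{2/3}$ more than action $0$ in expectation.

For the lower bound, fix a polynomial-time learner. In the cyclic order each signal occurs exactly $r$ times. In the i.i.d. case it occurs at least $r/2$ times with probability at least $1-4/r$, by Chebyshev's inequality. So for $r\ge16$, Lemma 3(b) gives $E[\Lambda]\ge r^2/12$ when $z$ is uniform.

Consider the test that, on input $z$, simulates the learner against the $f_z$-opponent and accepts with probability $\Lambda/T$. It runs in polynomial time, and $T$ is polynomial in $\lambda$. Hence $E[\Lambda]\ge r^2/12-o(1)$ also when $z=G(\sigma)$ for a uniform seed $\sigma$. Some seed attains this average. By (3), the regret against that seed's rule is at least $r^2/48-o(1)$, which is at least $T^{2/3}/50$ for large $\lambda$. ∎

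## Conclusion

We have found, up to logarithmic factors, the cost of running an arbitrary no-regret learner as a black box on payoff-only feedback, in the parameter range of Table 1. With a limited simulation budget, uniform exploration is optimal. Exhaustive simulation shortens the learning time by a factor of about $k/\epsilon$. If one-way functions exist, a gap between the exponents $1/2$ and $2/3$ remains for polynomial-time learners that know the class completely. A faster conversion must therefore use more about a learner than its regret bound.

Two questions remain. The full-information guarantee in Theorem 6 is for random or scheduled signals, and we do not know whether a standard assumption gives the same separation for adversarial signals. Also, the exponent $3/4$ for plans is proved only for black boxes. Without that restriction our lower bound has exponent $2/3$.
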